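# Common Shocks without Static Factors: Sharp Limits on the Weak Common Component of ARMA Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a panel with finitely many static and dynamic factors, the weak common component is removed by static averaging but may survive dynamic averaging. We determine exactly how fast its largest spectral eigenvalue can diverge, on a set of frequencies of positive measure, when the responses to the common shocks are stable ARMA filters of bounded orders. With autoregressive order at most one, it cannot diverge on such a set. With order two or three, a nondecreasing rate $g(n)$ can be reached if and only if $\sum_n g(n)/n^2<\infty$. From order four onwards, the condition is $g(n)=O(n)$. If the individual common spectra are uniformly bounded, these conditions become $\sum_n g(n)^2/n^2<\infty$ and $g(n)=O(\sqrt n)$. Every admissible rate is reached by a panel with one shock and no static factor. In particular, we construct a panel with AR(4) common components whose cross-section is i.i.d. standard normal at each date, although one shock explains 99% of the variance of every series. With bounded orders, such examples need autoregressive roots accumulating at every point of the unit circle. Otherwise, the leads and lags of the static factors span all common shocks.

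## 1 Introduction

Let $(y_{it}:i\in\mathbb N,t\in\mathbb Z)$ be an infinite panel of zero-mean, jointly covariance stationary time series. Its co-movements can be summarised in two ways. The static factor model of Chamberlain and Rothschild (1983) writes
$$y_{it}=C_{it}+e_{it}=\Lambda_iF_t+e_{it},$$
with $r$ pervasive factors and a remainder whose covariance eigenvalues are bounded. The Generalised Dynamic Factor Model of Forni et al. (2000) and Forni and Lippi (2001) writes
$$y_{it}=\chi_{it}+\xi_{it}=k_i(L)\varepsilon_t+\xi_{it},$$
with $q$ common shocks and a remainder whose spectral eigenvalues are bounded. Gersing, Barigozzi, Rust and Deistler (2023), hereafter GBRD, show that a panel with both structures has the canonical decomposition
$$y_{it}=C_{it}+e^\chi_{it}+\xi_{it},\qquad e^\chi_{it}:=\chi_{it}-C_{it}.$$

The *weak common component* $e^\chi_{it}$ always has bounded covariance eigenvalues, but its spectral eigenvalues may diverge. GBRD (Remark 5 and Example 1) illustrate this with $\chi_{it}=\varepsilon_{t-i+1}$, for which $q=1$ and $r=0$. We call a shock *hidden* when, as here, the static factors miss it at all leads and lags. No method built on the static factors alone can recover it.

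The filters in that example have unbounded order. GBRD (Section 2.3) treat it as exceptional and regard $r\ge q$ as a reasonable assumption. A standard specification in the dynamic literature is that of rational filters of bounded orders (Forni et al., 2015). We therefore ask how pervasive the weak common component can be in that class, and when the class admits hidden shocks.

Our main contribution is a complete answer to the first question (Theorem 2). Let $p$ bound the autoregressive orders and let $g(n)\uparrow\infty$. The largest spectral eigenvalue of $(e^\chi_{1t},\dots,e^\chi_{nt})$ can be at least of order $g(n)$, on a set of frequencies of positive measure, exactly in the cases of Table 1. The bound on the moving average orders plays no role.

**Table 1.** Admissible rates.

| AR order | Unrestricted spectra | Uniformly bounded spectra |
|---|---|---|
| $p\le1$ | none | none |
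| $p=2,3$ | $\sum_n g(n)/n^2<\infty$ | $\sum_n g(n)^2/n^2<\infty$ |
| $p\ge4$ | $g(n)=O(n)$ | $g(n)=O(\sqrt n)$ |

The conditions are necessary for all finite $q$ and $r$, and every admissible rate is reached by a hidden shock at all frequencies. At order four, the weak common component can account for any share below one of the variance of every series (Theorem 1).

The bounds also give sufficient conditions for the absence of hidden shocks (Theorem 4). With bounded orders, one frequency free of near-unit roots is enough. For unbounded orders and bounded spectra, the total weak variance grows at most like the square root of the total degree of the filters. The example of GBRD is asymptotically extremal for this inequality (Theorem 3).

To our knowledge, these limits have not been studied before. Lippi, Deistler and Anderson (2022) assume a fixed state dimension for the whole panel. Forni et al. (2017) drop that restriction but keep all autoregressive roots uniformly away from the unit circle. Barigozzi and Hallin (2024) discuss weak factors under cross-sectional exchangeability, which we do not assume. Closest in purpose is Gersing (2026), who estimates $\chi_{it}$ by regression on lagged static factors. His justification starts from ARMA static factors driven by all $q$ shocks. Proposition 1 and Theorem 4 derive these two properties from conditions on the individual series.

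Our order-four filters are built from disc analogues of Cauchy wavelets. Expansions in such kernels are classical (Coifman and Rochberg, 1980), and bases of rational functions of bounded degree were constructed by Petrushev (2000) and Kyriazis and Petrushev (2014). The different behaviour of simple poles is familiar from the embedding theorem of Carleson (1962). We also borrow the idea of volume sampling (see Dereziński and Warmuth, 2017). The estimates we need are proved directly.

Section 2 gives the setting. Section 3 contains the example and the sharp bounds, and Section 4 their implications. Section 5 concludes. The longer proofs are in the Appendix.

**Basic notation.** We write $\iota=\sqrt{-1}$ and $\mu_j(\cdot)$ for the $j$-th largest eigenvalue. The first $n$ coordinates of a panel $(x_{it})$ have spectral density $f^n_x$ and covariance $\Gamma_x^n=(2\pi)^{-1}\int_{-\pi}^\pi f_x^n$. The closed span of a process over all dates is $\mathbb H(\cdot)$. For a function $u(z)$ on the unit circle, $u[h]$ is the coefficient of $z^h$, $\langle u,v\rangle=\sum_hu[h]\overline{v[h]}$, and $\|u\|_2^2=\langle u,u\rangle$. Distances between frequencies are taken modulo $2\pi$, and $|E|$ is Lebesgue measure. The symbol $\lesssim$ hides a constant independent of $n$, $i$ and $\theta$.

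## 2 The canonical decomposition of ARMA panels

### 2.1 Setting

The first three assumptions are those under which GBRD derive the decomposition.

**A1 (Stationarity).** The panel is real, zero-mean and jointly weakly stationary, and $f_y^n$ exists for every $n$.

**A2 (Static structure).** $y_{it}=\Lambda_iF_t+e_{it}$, where $F_t$ has dimension $0\le r<\infty$, $\mathbb E[F_tF_t']=I_r$, $\mathbb E[F_te_{it}]=0$ and $\sup_n\mu_1(\Gamma_e^n)<\infty$. If $r>0$, the matrix $\Lambda^n$ with rows $\Lambda_1,\dots,\Lambda_n$ satisfies $\mu_r(\Lambda^{n\prime}\Lambda^n)\to\infty$.

**A3 (Dynamic structure).** $y_{it}=k_i(L)\varepsilon_t+\xi_{it}$, where $(\varepsilon_t)$ is orthonormal white noise of dimension $1\le q<\infty$, orthogonal to $(\xi_{it})$ at all leads and lags. The filters $k_i=(k_{i1}\cdots k_{iq})$ are real, one-sided and square-summable. Moreover, $\mu_q(f_\chi^n(\theta))\to\infty$ a.e., and $\sup_n\mu_1(f_\xi^n(\theta))$ is essentially bounded.

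By GBRD (Theorem 5), under A1–A3 the variables $e^\chi_{it}$ are orthogonal to $F_t$ and
$$M:=\sup_n\mu_1(\Gamma^n_{e^\chi})<\infty .$$
This eigenvalue bound is equivalent to the Bessel inequality
$$\sum_{i\ge1}\big(\mathbb E[e^\chi_{it}Z]\big)^2\le M\,\mathbb E[Z^2]\quad\text{for all real square-integrable }Z.\tag{1}$$

If $r>0$, the mean square of $(\Lambda^{n\prime}\Lambda^n)^{-1}\Lambda^{n\prime}\chi^n_t-F_t$ is at most $M\operatorname{tr}(\Lambda^{n\prime}\Lambda^n)^{-1}\to0$. Hence $F_t=\varphi(L)\varepsilon_t$ for a one-sided square-summable $r\times q$ filter $\varphi$. It follows that
$$e^\chi_{it}=w_i(L)\varepsilon_t,\qquad w_i:=k_i-\Lambda_i\varphi,$$
with $w_i=k_i$ if $r=0$. Taking $Z=\varepsilon_{l,t-h}$ in (1) gives
$$\sum_{i\ge1}w_{il}[h]^2\le M\qquad\text{for all }l\text{ and }h.\tag{2}$$
We bound $\mu_1(f^n_{e^\chi}(\theta))$ through the trace
$$W_n(\theta):=\operatorname{tr}f^n_{e^\chi}(\theta)=\sum_{i\le n}\sum_{l\le q}|w_{il}(e^{-\iota\theta})|^2 .$$

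**Definition 1 (Hidden shocks).** The panel has a hidden shock if $\mathbb H(F)\ne\mathbb H(\varepsilon)$.

An element of $\mathbb H(\varepsilon)$ with transfer function $c(\theta)$ is orthogonal to $\mathbb H(F)$ exactly when $\varphi(e^{-\iota\theta})c(\theta)^*=0$ a.e. So there is no hidden shock if and only if $\varphi(e^{-\iota\theta})$ has rank $q$ a.e. In particular, $r<q$ implies a hidden shock.

**Definition 2 (Rates).** A rate is a nondecreasing function $g:\mathbb N\to(0,\infty)$ that tends to infinity. A sequence of functions $u_n(\theta)$ *reaches* $g$ on $I$ if $\liminf_n u_n(\theta)/g(n)>0$ on a subset of $I$ of positive measure.

### 2.2 The static factors of an ARMA panel

The next two assumptions are used only where stated.

**R (Rational responses of orders $p$ and $s$).** $k_{il}=b_{il}/a_{il}$ for real polynomials with $\deg a_{il}\le p$, $\deg b_{il}\le s$, $a_{il}(0)=1$, and $a_{il}(z)\ne0$ for $|z|\le1$.

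**B (Bounded spectra).** $A:=\sup_{i,l,\theta}|k_{il}(e^{-\iota\theta})|^2<\infty$.

Assumption R makes each series stable, but not uniformly in $i$. The static factors are limits of averages of infinitely many different ARMA processes, so their rationality needs proof (see Appendix A).

**Proposition 1 (Structure of the decomposition).** *Under A1–A3 and R:*

1. *$\varphi$ is rational, with no pole in the closed unit disc;*
2. *there are $c_i>0$ with $\sum_ic_i^2<\infty$ such that*
$$|w_{il}(z)|\le\frac{c_i}{|a_{il}(z)|}\qquad\text{for all }i,\ l\text{ and }|z|=1.\tag{3}$$

**Remark 1 (Uniformly stable panels).** Suppose also that the roots of the $a_{il}$ stay uniformly away from the unit circle. Then (3) gives $\sup_{n,\theta}W_n(\theta)<\infty$. The weak common component is dynamically idiosyncratic and its variances are summable, even if there are infinitely many weak factors.

## 3 How pervasive can the weak common component be?

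### 3.1 Independent series driven by one shock

We start with the extreme case (see Appendix B.2 for a proof).

**Theorem 1 (A strong hidden shock at order four).** *For every $\delta\in(0,1)$ there is a Gaussian panel satisfying A1–A3 and R, with $q=1$, $r=0$, $p=4$ and $s=0$, such that:*

1. *for every $t$, the variables $y_{1t},y_{2t},\dots$ are i.i.d. $N(0,1)$;*
2. *each $e^\chi_{it}=\chi_{it}$ is a stable AR(4) process with variance $1-\delta$, whose innovation is a positive multiple of $\varepsilon_t$;*
3. *$\underline c\,n\le\mu_1(f_\chi^n(\theta))\le\bar c\,n$ for all $n$ and $\theta$, with positive constants depending only on $\delta$;*
4. *given $(y_{jt'}:j\in\mathbb N,\ t'\le t)$, the conditional variance of $\varepsilon_t$ is at least $1-\delta$, and that of each $\chi_{it}$ is positive.*

The construction is explicit. For $i=2^j+m-1$, with $j\ge0$ and $1\le m\le2^j$, the common component solves
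$$\big(1-2e^{-\tau_j}\cos(\omega_i)L+e^{-2\tau_j}L^2\big)^2\chi_{it}=k_i(0)\,\varepsilon_t,\qquad \tau_j=\frac{\eta}{2^{j}},\quad\omega_i=\frac{(2m-1)\pi}{2^{j+1}},\tag{4}$$
where $\eta>0$ is small. We call $j$ the *level* of series $i$. Series in the same level respond to different frequencies. The double roots give the responses a hump-shaped envelope peaking near lag $1/\tau_j$, so series in distant levels respond to different parts of the past. Together these effects make the common components nearly uncorrelated.

**Remark 2 (All pairs $(q,r)$ occur).** Interleave $q$ independent copies of this panel with $r$ further groups. The series in the $a$-th further group equal $(1-\beta_aL)^{-1}\varepsilon_{1t}$ plus independent standard white noises, with distinct $\beta_a\in(0,1)$. Projecting on these $r$ autoregressions leaves residuals with bounded covariance eigenvalues. So every pair $q\ge1$, $r\ge0$ occurs with $p=4$, and with all $q$ dynamic and $r$ static eigenvalues of order $n$.

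**Remark 3 (Exact double roots are not needed).** Perturb the filters so that the squared sup-norms of the perturbations have a small enough sum. By the triangle inequality, $r=0$ and the bounds in part 3 survive, with new constants. Thus the coefficients of each series may range over an open set.

### 3.2 The exact rates

Write $a_{il}(z)=\prod_\alpha(1-\alpha z)$ and call the numbers $\alpha$, counted with multiplicity, its reciprocal roots. What matters is how many of them can approach the same point of the unit circle.

**Definition 3 (Order of near-integration).** Let $\nu(\theta_0)$ be the smallest integer $\nu\ge0$ with the following property: for some $\varrho>0$, all but finitely many $a_{il}$ have at most $\nu$ reciprocal roots within distance $\varrho$ of $e^{\iota\theta_0}$.

Non-real roots come in conjugate pairs, so
$$\nu(\theta_0)\le\lfloor p/2\rfloor\qquad\text{for }\theta_0\notin\{0,\pm\pi\}.\tag{5}$$

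**Proposition 2 (Local bounds).** *Assume A1–A3, R and $\nu(\theta_0)\le1$. Then $\theta_0$ has a neighbourhood $I$ such that:*

1. *if $\nu(\theta_0)=0$, then $\sup_n\sup_{\theta\in I}W_n(\theta)<\infty$;*
2. *if $W_n$ reaches a rate $g$ on $I$, then $\sum_ng(n)/n^2<\infty$;*
3. *if $W_n$ reaches a rate $g$ on $I$ and B holds, then $\sum_ng(n)^2/n^2<\infty$.*

**Proof.** Take $\varrho<1$ as in Definition 3, and let $I=\{\theta:|e^{\iota\theta}-e^{\iota\theta_0}|<\varrho/2\}$. By (3), the finitely many exceptional series make a bounded contribution to $W_n$. For the other series and $\theta\in I$, all but at most $\nu(\theta_0)$ factors of
$$|a_{il}(e^{-\iota\theta})|=\prod_\alpha|e^{\iota\theta}-\alpha|$$
are at least $\varrho/2$. Part 1 now follows from (3).

In general, let $\omega_{il}$ be the argument of the remaining reciprocal root $\alpha$, or any frequency if there is none. Since $|e^{\iota\theta}-\alpha|\ge\frac12|e^{\iota\theta}-e^{\iota\omega_{il}}|$, we get $|a_{il}(e^{-\iota\theta})|\gtrsim|\theta-\omega_{il}|$ on $I$. Hence, for the non-exceptional series,
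$$|w_{il}(e^{-\iota\theta})|^2\lesssim\frac{c_i^2}{|\theta-\omega_{il}|^2},\qquad\theta\in I.\tag{6}$$
Put $\sigma_n=\sum_{i\le n}c_i$. Hardy's inequality (Hardy, Littlewood and Pólya, 1952, Theorem 326) states that
$$\sum_n\sigma_n^2/n^2\le4\sum_ic_i^2<\infty.\tag{7}$$

Suppose that $W_n$ reaches $g$ on $I$. By countable subadditivity, there are $\gamma>0$, $n_0$ and $E\subset I$ with $|E|>0$ such that
$$W_n(\theta)\ge\gamma g(n)\qquad\text{for all }\theta\in E,\ n\ge n_0.\tag{8}$$
Fix $n\ge n_0$. For each $i\le n$ and $l\le q$, remove from $E$ the arc with centre $\omega_{il}$ and half-length $|E|c_i/(4q\sigma_n)$. The remaining set $E_n$ has measure at least $|E|/2$. The integral of the right side of (6) over $E_n$ is at most $8qc_i\sigma_n/|E|$. Therefore
$$\tfrac12\gamma|E|\,g(n)\le\int_{E_n}W_n\lesssim1+\sigma_n^2,$$
and (7) gives part 2.

Under B, $\|\Lambda_i\|^2\le\mathbb E[\chi_{it}^2]\le qA$, and $\varphi$ is bounded on the circle by Proposition 1. So the $w_{il}$ are uniformly bounded. Since $\int_{\mathbb R}\min(1,c_i^2/x^2)\,dx=4c_i$, (6) yields $\int_IW_n\lesssim1+\sigma_n$. By (8), $g(n)\lesssim1+\sigma_n$, and (7) gives part 3. ∎

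We can now state the main result.

**Theorem 2 (The admissible rates).** *Fix $p,s\ge0$ and a rate $g$. Let $\mathcal P$ be either the class of panels satisfying A1–A3 and R with these orders, for any $q$ and $r$, or its subclass satisfying B. The following are equivalent.*

- *(a) For some panel in $\mathcal P$, $\mu_1(f^n_{e^\chi}(\theta))$ reaches $g$ on $[-\pi,\pi]$.*
- *(b) Some panel in $\mathcal P$ has $q=1$, $r=0$, purely autoregressive responses, and $\inf_\theta\mu_1(f^n_\chi(\theta))\ge g(n)$ for all large $n$.*
- *(c) $p\ge2$, and $g$ satisfies the corresponding condition in Table 1.*

**Proof.** If $r=0$ then $e^\chi=\chi$, so (b) implies (a). Appendix B.3 shows that (c) implies (b).

Assume (a), so that (8) holds for some set $E$ of positive measure. Choose $\theta_0\notin\{0,\pm\pi\}$ all of whose neighbourhoods meet $E$ in positive measure. If $p\le1$, then $\nu(\theta_0)=0$ by (5), and part 1 of Proposition 2 contradicts (8). If $p\in\{2,3\}$, then $\nu(\theta_0)\le1$, and parts 2 and 3 give the conditions in Table 1.

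For $p\ge4$, integrating (8) gives
$$g(n)\lesssim\sum_{i\le n}\mathbb E[(e^\chi_{it})^2]\le Mn .$$
Under B the sum is $O(\sqrt n)$ by Theorem 3 below, whose proof does not use the present result. ∎

**Remark 4 (The gap between orders three and four).** With $p=2$, a hidden shock can reach the rate $n/(\log n)^{1+\kappa}$ for every $\kappa>0$. With $p=3$, and any fixed $s$, no weak common component reaches $n/\log n$. The order four in Theorem 1 is therefore minimal.

### 3.3 Weak variance and the number of parameters

The next bound allows the orders to grow. The degree of a rational function in lowest terms is the larger of the degrees of its numerator and denominator. Constants have degree zero.

**Theorem 3 (A square-root law).** *Assume A1–A3 and B, and let each $k_{il}$ be rational. For a finite set $J$ of series, put $V_J=\sum_{i\in J}\mathbb E[(e_{it}^\chi)^2]$ and $d_J=\sum_{i\in J}\sum_l\deg k_{il}$. Then*
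$$V_J\le qM+\sqrt{2qMA\,d_J}.\tag{9}$$
*The constant 2 cannot be lowered.*

**Proof.** We may assume $M>0$. Let $Q$ be the projection on the orthogonal complement of $\operatorname{sp}(F_t)$, so that $e^\chi_{it}=Q\chi_{it}$. The space $U_N=Q\operatorname{sp}(\varepsilon_t,\dots,\varepsilon_{t-N+1})$ has dimension at most $qN$. Applying (1) to an orthonormal basis of $U_N$ shows that the projections of the $e^\chi_{it}$ on $U_N$ have total variance at most $qNM$. Since $Q$ is a contraction, the squared distance from $e_{it}^\chi$ to $U_N$ is at most $\sum_{h\ge N}\|k_i[h]\|^2$. Thus
$$V_J\le qNM+\sum_{i\in J}\sum_{h\ge N}\|k_i[h]\|^2 .$$
Averaging over $N=1,\dots,H$ gives
$$V_J\le\frac{qM(H+1)}2+\frac{D_J}H,\qquad D_J:=\sum_{i\in J}\sum_{h\ge0}h\,\|k_i[h]\|^2 .$$
The choice $H=\max\{1,\lceil\sqrt{2D_J/(qM)}\,\rceil\}$ yields $V_J\le qM+\sqrt{2qMD_J}$.

A nonconstant $k_{il}$ maps the unit disc into the disc of radius $\sqrt A$, and takes each value at most $\deg k_{il}$ times. By the change of variables formula,
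$$\sum_hh\,k_{il}[h]^2=\frac1\pi\iint_{|z|<1}\Big|\frac{dk_{il}}{dz}\Big|^2dx\,dy\le A\deg k_{il}.$$
Hence $D_J\le Ad_J$, which proves (9).

For $\chi_{it}=\varepsilon_{t-i+1}$ and $J=\{1,\dots,n\}$, we have $q=M=A=1$, $V_J=n$ and $2d_J=n(n-1)$. So the constant is optimal. ∎

**Remark 5 (How many series can be affected).** Under B, (9) shows that giving $n$ series a weak variance bounded away from zero takes a total degree of order at least $n^2$. Under R and B, it shows that only $O(v^{-2})$ series in the whole panel have weak variance at least $v\in(0,1)$. The last construction of Appendix B.3 attains this order.

## 4 Implications for impulse response analysis and estimation

If a shock is hidden, no VAR in the static factors or static common components can recover the space of the $q$ shocks. If none is hidden, then $r\ge q$ and $\chi_{it}=\operatorname{proj}(y_{it}\mid\mathbb H(F))$. A population regression on leads and lags of the static factors then yields the whole canonical decomposition.

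**Theorem 4 (When the static factors carry all shocks).** *Under A1–A3 and R, each of the following conditions excludes hidden shocks.*

1. *$\nu(\theta_0)=0$ for some $\theta_0$. This holds if all autoregressive roots are real.*
2. *$\nu(\theta_0)\le1$ for some $\theta_0$, as is the case for $p\le3$, and $\liminf_n\mu_q(f_\chi^n(\theta))/g(n)>0$ a.e. for some rate with $\sum_ng(n)/n^2=\infty$.*
3. *B holds, and $\mu_q(f^n_\chi(\theta))/\sqrt n\to\infty$ on a set of positive measure.*
4. *On a set of positive measure, $\liminf_n\mu_q(f_\chi^n(\theta))/n>0$ and $\|k_n(e^{-\iota\theta})\|^2/n\to0$.*

**Proof.** Suppose that a shock is hidden. Since $\varphi$ is rational and has rank below $q$ on a set of positive measure, it has rank below $q$ everywhere. Let $v$ be a unit vector in the kernel of $\varphi(e^{-\iota\theta})$. Then $k_iv=w_iv$ at that frequency, so for $n\ge q$,
$$\mu_q(f_\chi^n(\theta))\le\sum_{i\le n}|k_i(e^{-\iota\theta})v|^2\le W_n(\theta).$$
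Under condition 1, Proposition 2 now contradicts A3. Under condition 2, it contradicts the divergence of $\sum_n g(n)/n^2$. Under B, Theorem 3 and Fatou's lemma give $\liminf_nW_n(\theta)/\sqrt n<\infty$ a.e., which contradicts condition 3. Condition 4 is treated in Appendix C. ∎

**Remark 6 (Linear bounds and linear limits).** Assumption A5 of GBRD is written in terms of finite positive limits of $\mu_j(f^n_\chi(\theta))/n$, $j\le q$. If these limits exist, then $\operatorname{tr}f_\chi^n(\theta)/n$ converges and condition 4 holds. With bounded orders, therefore, such limits exclude hidden shocks, whereas two-sided linear bounds do not. In particular, the ratio $\mu_1(f^n_\chi(\theta))/n$ in Theorem 1 necessarily oscillates for almost every $\theta$.

**Remark 7 (One-sided estimation).** In Theorem 1, the shock can be computed from the present value and four lags of any one common component. Yet by part 4 and Gaussianity, no estimator based on data up to $T$ is consistent for $e^\chi_{iT}$, even with known parameters. So the end-of-sample consistency in GBRD (Theorem 7) does not extend to all panels with a diagonal autoregressive representation and eigenvalues of linear order. Their theorem is unaffected, because its assumptions include uniform geometric decay and pervasive impact coefficients.

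The example also bears on Theorem 2 of Gersing (2025), as stated in the September 2025 version. That result infers one-sided recovery of the shocks from minimum phase blocks, of at least $q$ rows, whose smallest singular values are uniformly positive on the unit circle. Our levels are such blocks, by (14) below, but recovery fails. For blocks with more than $q$ rows, a stronger hypothesis is therefore needed, such as uniformly bounded *causal* left inverses.

## 5 Conclusions

For ARMA responses of bounded orders, the possible strength of the weak common component is governed by the autoregressive order, with changes at orders two and four. Hidden shocks exist in this class and can dominate every series. They require near-unit roots at all frequencies, so we do not offer our examples as descriptions of economic data. Their role is to show that the bounds are exact. When that requirement fails, the static factors carry all common shocks.

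All our results concern population quantities, and they assume finitely many static factors. We have not determined the corresponding limits when A2 fails.

# Appendix

## A Proof of Proposition 1

**Part 1.** Assume $r\ge1$. We show that $\varphi$ can be approximated, coefficient by coefficient, using only $r$ series at a time.

Take $n$ so large that $\Lambda:=\Lambda^n$ has rank $r$. For $J\subset\{1,\dots,n\}$ of size $r$, let $\Lambda_J$ be the corresponding square submatrix, and put $\pi_J=\det(\Lambda_J)^2/\det(\Lambda'\Lambda)$. By the Cauchy–Binet formula, these weights sum to one.

Let $x\in\mathbb R^n$, and let $X$ be $\Lambda$ with its $a$-th column replaced by $x$. Cramer's rule and Cauchy–Binet give
$$\sum_{J:\pi_J>0}\pi_J\,(\Lambda_J^{-1}x_J)_a^2\le\frac{\det(X'X)}{\det(\Lambda'\Lambda)}\le\|x\|^2\,[(\Lambda'\Lambda)^{-1}]_{aa}.$$
The last step holds because $\det(X'X)$ is at most $\|x\|^2$ times the Gram determinant of the other $r-1$ columns.

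Fix $l$ and take $x=(w_{il}[h])_{i\le n}$. By (2),
$$\sum_{J:\pi_J>0}\pi_J\sum_{h\ge0}2^{-h}\big\|\Lambda_J^{-1}w_{Jl}[h]\big\|^2\le2M\operatorname{tr}(\Lambda'\Lambda)^{-1}\to0 .$$
So there are sets $J_n$ along which the inner sum tends to zero. With $\varphi_l$ the $l$-th column of $\varphi$, it follows that
$$\varphi^{(n)}:=\Lambda_{J_n}^{-1}k_{J_nl}=\varphi_l+\Lambda_{J_n}^{-1}w_{J_nl}$$
converges to $\varphi_l$ coefficient by coefficient.

Let $d_n=\prod_{i\in J_n}a_{il}$. It has constant term one and degree at most $rp$, and its coefficients have absolute sum at most $2^{rp}$. Along a subsequence, $d_n$ converges to a polynomial $d_\infty$ with $d_\infty(0)=1$. The entries of $d_n\varphi^{(n)}$ are polynomials of degree at most $s+rp$. Passing to the limit in each coefficient, the same holds for $d_\infty\varphi_l$. Thus $\varphi_l$ is rational. Its Taylor coefficients are square-summable, so it has no pole in the closed disc.

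**Part 2.** Let $d$ be a common denominator of the entries of $\varphi$ with no zero in the closed disc, and let $d=1$ if $r=0$. Then
$$d\,a_{il}w_{il}=d\,b_{il}-a_{il}\Lambda_i(d\varphi_l)$$
is a polynomial whose degree is bounded by some $S$ independent of $i$ and $l$. Its coefficients therefore involve only $w_{il}[0],\dots,w_{il}[S]$ and the coefficients of $d\,a_{il}$. The latter have uniformly bounded absolute sum, and $|d|$ is bounded below on the circle. Hence
$$\sup_{|z|=1}|a_{il}(z)w_{il}(z)|\lesssim\sum_{h\le S}|w_{il}[h]| .$$
By (2), the right side is square-summable in $i$. Summing over $l$, and adding $2^{-i}$ to ensure positivity, gives the numbers $c_i$. ∎

## B Constructions

### B.1 Preliminary lemmas

In this subsection all implicit constants are absolute. Our filters have real coefficients, so it suffices to consider $\theta\in[0,\pi]$. We use the elementary bounds
$$x+|u|\lesssim|1-e^{-x+\iota u}|\le x+|u|,\qquad0\le x\le2,\ |u|\le\pi.\tag{10}$$
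For $N\ge1$, let $\Omega_N=\{(2m-1)\pi/(2N):1\le m\le N\}$. For $\omega\in\Omega_N$ and $0<\tau\le1/N$, put
$$\alpha=e^{-\tau+\iota\omega},\qquad P_{\tau,\omega}(z)=\frac{(1-\alpha z)(1-\bar\alpha z)}{\sin\omega}.$$
Partial fractions give
$$\frac1{P_{\tau,\omega}(z)}=\frac1{2\iota}\Big(\frac{e^{\iota\omega}}{1-\alpha z}-\frac{e^{-\iota\omega}}{1-\bar\alpha z}\Big)=\sum_{h\ge0}e^{-\tau h}\sin((h+1)\omega)\,z^h.\tag{11}$$

**Lemma 1.** *Let $\theta\in[0,\pi]$. Then $|P_{\tau,\omega}(e^{-\iota\theta})|\gtrsim\tau+|\theta-\omega|$ for all $\omega\in\Omega_N$, and $|P_{\tau,\omega}(e^{-\iota\theta})|\le15/N$ for some $\omega\in\Omega_N$.*

**Proof.** Taking imaginary parts gives $|e^{\iota\theta}-\bar\alpha|\ge e^{-1}\sin\omega$. Together with (10), this proves the first claim.

For the second, choose $\omega$ within $\pi/(2N)$ of $\theta$. Then $|e^{\iota\theta}-\alpha|\le3/N$ by (10). Since $\sin\omega\ge1/N$, we also have $|e^{\iota\theta}-\bar\alpha|\le3/N+2\sin\omega\le5\sin\omega$. ∎

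Let $0<\eta\le1$. With $j$, $\tau_j$ and $\omega_i$ as in (4), define
$$\tilde k_i=4\tau_j^{3/2}\big/P_{\tau_j,\omega_i}^2 .$$

**Lemma 2.** *For every finitely supported real sequence $x$,*
$$\Big|\,\big\|\textstyle\sum_ix_i\tilde k_i\big\|_2^2-\tfrac12\|x\|^2\Big|\lesssim\sqrt\eta\,\|x\|^2 .$$

**Proof.** For $\omega\in\pm\Omega_{2^j}$, put $\psi_{j,\omega}(z)=\tau_j^{3/2}(1-e^{-\tau_j+\iota\omega}z)^{-2}$. Squaring (11) gives
$$\tilde k_i=-e^{2\iota\omega_i}\psi_{j,\omega_i}-e^{-2\iota\omega_i}\psi_{j,-\omega_i}+\rho_i,\qquad\rho_i:=\frac{2\tau_j^{3/2}}{P_{\tau_j,\omega_i}\sin\omega_i}.\tag{12}$$
We split Gram matrices into blocks indexed by levels $j$ and $j'=j+\Delta$, $\Delta\ge0$, and write $\tau=\tau_j$, $\tau'=\tau_{j'}$. If the $(j,j+\Delta)$ blocks of a Hermitian matrix have norm at most $b_\Delta$, then the matrix has norm at most $2\sum_\Delta b_\Delta$.

*The main terms.* Let $\zeta=e^{-\tau-\tau'+\iota(\omega-\omega')}$. Then
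$$\langle\psi_{j,\omega},\psi_{j',\omega'}\rangle=(\tau\tau')^{3/2}\sum_{h\ge0}(h+1)^2\zeta^h=(\tau\tau')^{3/2}\frac{1+\zeta}{(1-\zeta)^3}.$$
The diagonal entries equal $\frac14+O(\eta)$. By (10), the modulus of any other entry is at most a constant times
$$(\tau\tau')^{3/2}(\tau+|\omega-\omega'|)^{-3}.$$

Remove the diagonal and consider the $(j,j')$ block. Distinct indices have distinct frequencies, and all frequencies in this block are multiples of $\pi2^{-j'-1}$. So each absolute row sum is at most a constant times
$$(\tau\tau')^{3/2}\sum_{m\ge1}(\tau+m\pi2^{-j'-1})^{-3}\lesssim(\tau\tau')^{3/2}\,2^{j'}\tau^{-2}=\eta\,2^{-\Delta/2}.$$
The frequencies of level $j$ have spacing $\pi2^{-j}\ge\tau$. So each absolute column sum is at most a constant times
$$(\tau\tau')^{3/2}\tau^{-3}=2^{-3\Delta/2}.$$
The norm of a matrix is at most the geometric mean of its largest absolute row and column sums. The block therefore has norm $O(\sqrt\eta\,2^{-\Delta})$. Hence the Gram matrix of the $\psi_{j,\omega}$ is within $O(\sqrt\eta)$ of $\frac14I$ in operator norm. Each $x_i$ multiplies two of these functions in (12), with unimodular coefficients, so
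$$\big\|\textstyle\sum_ix_i(\tilde k_i-\rho_i)\big\|_2^2=\big(\tfrac12+O(\sqrt\eta)\big)\|x\|^2.\tag{13}$$

*The remainders.* By (11), $|\rho_i[h]|\le2\tau_j^{3/2}e^{-\tau_jh}/\sin\omega_i$. For $i$ and $i'$ in levels $j$ and $j'$, this gives
$$|\langle\rho_i,\rho_{i'}\rangle|\lesssim\frac{(\tau\tau')^{3/2}}{\tau\,\sin\omega_i\,\sin\omega_{i'}}.$$
From $\sin\omega\ge\frac2\pi\min(\omega,\pi-\omega)$ we get $\sum_{\omega\in\Omega_N}\sin^{-2}\omega\lesssim N^2$. The Frobenius norm of the $(j,j')$ block is thus at most a constant times
$$2^{j+j'}(\tau\tau')^{3/2}/\tau=\eta^22^{-\Delta/2}.$$
Hence $\|\sum_ix_i\rho_i\|_2\lesssim\eta\|x\|$. Combining this with (13) proves the lemma. ∎

### B.2 Proof of Theorem 1

Let $(\varepsilon_t)$ be i.i.d. $N(0,1)$, and put $k_i=\sqrt{1-\delta}\;\tilde k_i/\|\tilde k_i\|_2$ and $\chi_{it}=k_i(L)\varepsilon_t$. These processes solve (4) and have variance $1-\delta$. By Lemma 2, $\|\tilde k_i\|_2^2=\frac12+O(\sqrt\eta)$ uniformly in $i$, and for small enough $\eta$,
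$$\|\Gamma_\chi^n-(1-\delta)I_n\|\le\delta/2\qquad\text{for all }n.$$
The nested matrices $\Gamma^n_\xi:=I_n-\Gamma_\chi^n$ therefore have eigenvalues in $[\delta/2,3\delta/2]$. Let $(\xi_{it})$ be Gaussian with these covariances, independent over time and independent of $(\varepsilon_t)$. Then $y=\chi+\xi$ has $\Gamma_y^n=I_n$. This gives A1, A2 with $r=0$, and parts 1 and 2.

For part 3, note that $\mu_1(f_\chi^n(\theta))=\sum_{i\le n}|k_i(e^{-\iota\theta})|^2$. Lemma 1, with $N=2^j$, gives for all $j$ and all $\theta\in[0,\pi]$
$$\eta^32^j\lesssim\sum_{i\text{ in level }j}|k_i(e^{-\iota\theta})|^2\lesssim\tau_j^3\sum_{\omega\in\Omega_{2^j}}(\tau_j+|\theta-\omega|)^{-4}\lesssim\frac{2^j}\eta.\tag{14}$$
The first $n$ series lie in levels with $2^j\le n$, and they contain a complete level with $2^j>n/4$. This proves part 3, and with it A3.

For part 4, put $\kappa^2=\sum_ik_i(0)^2$. Since $\kappa^2\lesssim\sum_j2^j\tau_j^3\lesssim\eta^3$, we may assume $\kappa^2\le\delta^2/2$. Let $Z$ be a finite linear combination of observations dated $t$ or earlier, with weight $x_i$ on $y_{it}$, and put $u=\sum_ix_ik_i(0)$. Both $\varepsilon_t$ and $\xi_t$ are independent of the past, so
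$$\mathbb E[(\varepsilon_t-Z)^2]\ge(1-u)^2+\tfrac\delta2\|x\|^2\ge\frac1{1+2\kappa^2/\delta}\ge1-\delta .$$
The middle step is the Cauchy–Schwarz inequality applied to $1\le|1-u|+\kappa\|x\|$. In the same way,
$$\mathbb E[(\chi_{it}-Z)^2]\ge(k_i(0)-u)^2+\tfrac\delta2\|x\|^2\ge(1-\delta)k_i(0)^2>0.$$
By Gaussianity, the infima of these errors over $Z$ are the conditional variances. ∎

### B.3 Proof that (c) implies (b) in Theorem 2

Take $q=1$ and let the $\xi_{it}$ be i.i.d. $N(0,1)$, independent of $(\varepsilon_t)$. Say that a family of filters has *Bessel bound* $\beta$ if $\sum_i\langle x,k_i\rangle^2\le\beta\|x\|_2^2$ for all real square-summable $x$. A finite Bessel bound makes $\Gamma_y^n$ uniformly bounded, so that $r=0$. It therefore suffices to find filters with a finite Bessel bound such that
$$\inf_\theta\sum_{i\le n}|k_i(e^{-\iota\theta})|^2\gtrsim g(n)\quad\text{for large }n.$$
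Multiplying all filters by a constant then gives (b).

**A block of AR(2) filters.** Let $\mathcal B(N,\gamma)$ consist of the $N$ filters $\gamma/P_{1/N,\omega}$, $\omega\in\Omega_N$. By Lemma 1, each has sup-norm $O(\gamma N)$, and their squared moduli sum to at least $\gamma^2N^2/225$ at every frequency.

The points $e^{\iota\omega}$, $\omega\in\pm\Omega_N$, are the roots of $z^{2N}=-1$. For a real square-summable sequence $(x_h)$, the discrete Parseval identity and Cauchy–Schwarz give
$$\sum_{\omega\in\Omega_N}\Big|\sum_{h\ge0}x_he^{-h/N+\iota h\omega}\Big|^2=N\sum_{b=0}^{2N-1}\Big(\sum_{m\ge0}(-1)^mx_{b+2Nm}e^{-b/N-2m}\Big)^2\le\frac{N\|x\|^2}{1-e^{-4}}.$$
By (11), $\mathcal B(N,\gamma)$ has Bessel bound $2N\gamma^2$.

**Orders two and three, unrestricted spectra.** Put $g_j=g(2^{j+2})$. Since $g$ is nondecreasing, $\sum_ng(n)/n^2<\infty$ implies $\sum_j2^{-j}g_j<\infty$. Fill the positions $2^j\le i<2^{j+1}$ with $\mathcal B(2^j,2^{-j}\sqrt{g_j})$. The whole family has Bessel bound $2\sum_j2^{-j}g_j$. If $2^{j+1}\le n<2^{j+2}$, the first $n$ series contain block $j$. Their squared moduli therefore sum to at least $g_j/225\ge g(n)/225$.

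**Orders two and three, bounded spectra.** Put $R_j=\lceil g_j\rceil$. Now $\sum_ng(n)^2/n^2<\infty$ implies $\sum_j2^{-j}R_j^2<\infty$, so $R_j\le2^j$ for large $j$. For those $j$, let $N_j=\lfloor2^j/R_j\rfloor\ge2^{j-1}/R_j$, and place $R_j$ copies of $\mathcal B(N_j,1/N_j)$ among the positions $2^j\le i<2^{j+1}$. Give all unused positions the zero filter. Assumption B holds, and the family has Bessel bound
$$\sum_j2R_j/N_j\le4\sum_j2^{-j}R_j^2<\infty.$$
Stage $j$ contributes at least $R_j/225$ at every frequency, and we conclude as before.

**Order four or more, unrestricted spectra.** Use the filters of Theorem 1.

**Order four or more, bounded spectra.** Take the filters of Theorem 1 with $\delta=1/2$, and replace each $k_i$ of level $j$ by $2^j$ copies of $2^{-j/2}k_i$. This changes neither the Bessel bound nor the level sums in (14). By the upper bound in (14), the new filters satisfy B. Level $j$ now has $4^j$ series, each with common variance $2^{-j-1}$. The first $n$ series thus contain a complete level with $2^j\gtrsim\sqrt n$, and the lower bound in (14) gives the rate $\sqrt n$. ∎

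## C Proof of Theorem 4 under condition 4

Suppose that a shock is hidden. The rational matrix $\varphi$ has rank below $q$, so $\varphi v\equiv0$ for some nonzero vector $v(z)$ of real polynomials. Put $u_i=k_iv=w_iv$. These functions are rational of uniformly bounded degree, with no poles in the closed disc. By the definition of $M$ and by (2),
$$\|u_i\|_2\lesssim1,\qquad\sup_h\sum_{i\ge1}u_i[h]^2\lesssim1.\tag{15}$$

Outside a finite set of frequencies, $v\ne0$ and $\sum_{i\le n}|u_i|^2\ge\|v\|^2\mu_q(f^n_\chi)$. By condition 4 and Egorov's theorem, there are $\gamma>0$, $n_0$ and a set $E$ of positive measure on which
$$\sum_{i\le n}|u_i|^2\ge\gamma n\quad(n\ge n_0),\qquad n^{-1}\max_{i\le n}|u_i|^2\to0\ \text{ uniformly}.\tag{16}$$

For $\lambda>0$, define $\hat u_i=u_i\mathbf 1\{|u_i|\le\lambda\}$ on the unit circle. The functions $\operatorname{Re}u_i$, $\operatorname{Im}u_i$ and $|u_i|^2$ are ratios of trigonometric polynomials of bounded degree. So the circle splits into a bounded number of arcs on which all three are monotone. Consequently $\hat u_i$ has total variation $O(\lambda)$, and $|\hat u_i[h]|\lesssim\lambda/h$ for $h\ge1$.

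Now use Parseval's identity and split the sum at an integer $N\ge1$. By Cauchy–Schwarz and (15),
$$\sum_{i\le n}\frac1{2\pi}\int_{\{|u_i|\le\lambda\}}|u_i|^2\,d\theta=\sum_{i\le n}\sum_{h\ge0}u_i[h]\,\overline{\hat u_i[h]}\lesssim\sqrt{nN}+\frac{n\lambda}{\sqrt N},$$
with a constant independent of $\lambda$ and $N$.

Fix $\kappa\in(0,1)$, and take $\lambda=\kappa\sqrt n$ and $N=\lceil\kappa n\rceil$. For large $n$, the right side is $O(\sqrt\kappa\,n)$, while by (16) the left side is at least $\gamma|E|n/(2\pi)$. Hence $\gamma|E|\lesssim\sqrt\kappa$ for every $\kappa\in(0,1)$, which is impossible. ∎
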